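# SHARP SEMI-LOCAL CRITERIA FOR THE NEWTON-HSS METHOD UNDER THE CENTER LIPSCHITZ CONDITION WITH A NON-MONOTONE WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-local theorems under the center Lipschitz condition in the inscribed sphere compare the initial residual with Wang's constant, which is computed from a weight $L$. Zhong, Chen and Guo stated such a theorem for the Newton-HSS method with any positive integrable weight. We study how far dimension-independent criteria of this kind can be improved for real systems with positive definite Jacobians. On balls no larger than Wang's radius, the exact solvability threshold is given by a shortest-path transform of $\int L$. Newton-HSS reaches it with boundedly many inner steps and a large shift, provided the Jacobian is positive definite on the doubled ball. On the same balls, with arbitrary shifts and small inner tolerances, Wang's constant is optimal if and only if $L$ is nondecreasing. For nonincreasing weights, small tolerances give convergence once the transform is multiplied by $2$, and no smaller universal factor works. For $L(u)=Kpu^{p-1}$, $0<p<1$, on a sufficiently large ball, the solvability threshold is $(2^p-1)^{-1/p}$ times Wang's constant.

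*Mathematics Subject Classification.* Primary: 65H10; Secondary: 65F10.

*Key words and phrases.* Newton-HSS method, Newton-Kantorovich theorem, L-average, optimal convergence criterion.

## 1. Introduction.

We are concerned with the system
$$F(x)=0,\tag{1}$$
where $F:\mathbb D\subset\mathbb R^n\to\mathbb R^n$ is continuously differentiable on an open convex set. The Jacobian $F'(x)$ need not be symmetric, and it is called positive definite if its symmetric part is. Norms are Euclidean. Our sufficient conditions also cover complex systems, through $\mathbb C^n=\mathbb R^{2n}$.

Each step of Newton's method for (1) solves a linear system with matrix $F'(x_k)$. The Newton-HSS method of Bai and Guo [4] solves it approximately, by the Hermitian and skew-Hermitian splitting (HSS) iteration of Bai, Golub and Ng [3].

Local convergence theorems, such as those in [4], use data at a solution, while semi-local theorems use data at the initial point. Guo and Duff [8] gave a semi-local theorem for Newton-HSS under Lipschitz conditions, which Argyros and his coauthors corrected and extended [1, 2]. Chen, Wu and Lin [5] treated a modified method under Hölder conditions. Zhong, Chen and Guo [12] used the following condition, due to Wang [11].

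**Definition 1.1.** Let $L$ be positive and integrable on $[0,r]$, and put $\omega(t)=\int_0^tL(u)\,du$. A map $G$ from $\bar B(x_0,r)$ to a normed space satisfies the *center Lipschitz condition in the inscribed sphere* with weight $L$ if
$$\|G(x)-G(y)\|\le\omega(\|y-x_0\|+\|x-y\|)-\omega(\|y-x_0\|)\tag{2}$$
whenever $\|y-x_0\|+\|x-y\|\le r$.

Suppose that $F'$ satisfies (2), $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$. For a function $v$ on $[0,r]$, write
$$\Delta(v)=\max_{0\le\rho\le r}\int_0^\rho\big(\gamma^{-1}-v(u)\big)\,du.\tag{3}$$
We call $\Delta(\omega)$ *Wang's constant*. The ball is no larger than *Wang's radius* if $\gamma\omega(r)\le1$.

For nondecreasing $L$, Wang's criterion for Newton's method is $\delta\le\Delta(\omega)$, and Ferreira and Svaiter [7] extended it to inexact steps. In the local theory, monotonicity of the weight is known to be unnecessary [6]. The criterion of [12], with inner tolerance $\eta$, reads
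$$2\gamma\delta\le\max_\rho\int_0^\rho\big(1-\eta-(1+\eta)\gamma\omega(u)\big)\,du.\tag{4}$$
It is used on a ball within Wang's radius and allows less than half of Wang's constant.

A distinctive feature of [12] is that $L$ need not be monotone, with multiples of $u^{p-1}$ intended to represent Hölder continuity. We ask for the best criterion in this generality. Condition (2) can be read from either of its two points, and for non-monotone $L$ the two readings together improve $\omega$ to a smaller function $\hat\omega$. Let $\bar\omega$ be the running maximum of $\hat\omega$. We prove the following.

- Within Wang's radius, or whenever $\hat\omega$ is nondecreasing, $\Delta(\hat\omega)$ is the exact solvability threshold. Newton-HSS attains it with a large shift and boundedly many inner steps, if $F'$ is positive definite on the doubled ball (Theorem 3.4).
- For positive definite $F'$, any shift and small inner tolerances, $\delta<\Delta(\min\{\omega,3\bar\omega\})$ suffices. Within Wang's radius, Wang's constant can be exceeded exactly when $L$ is not nondecreasing (Theorem 3.5).
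- In the same setting, $\delta<\Delta(2\bar\omega)$ suffices for all nonincreasing $L$, and the universal factor $2$ is best possible (Theorem 3.6).

As usual in Kantorovich theory, the general extremal examples are real and scalar. Optimality therefore refers to criteria valid in all dimensions.

Section 2 recalls the method. Section 3 gives the lemmas and the main theorems. Section 4 treats power weights and shows that (2) does not contain the Hölder condition. Section 5 concludes.

## 2. Newton-HSS iteration.

Put $H(x)=\frac12(F'(x)+F'(x)^T)$ and $S(x)=\frac12(F'(x)-F'(x)^T)$.

**Algorithm 2.1. Newton-HSS** [4]

1. Choose $x_0$, a shift $\alpha>0$ and positive integers $l_k$.
2. For $k=0,1,\dots$, start from $d_{k,0}=0$, and for $l=0,\dots,l_k-1$ solve
$$\begin{aligned}(\alpha I+H(x_k))d_{k,l+1/2}&=(\alpha I-S(x_k))d_{k,l}-F(x_k),\\(\alpha I+S(x_k))d_{k,l+1}&=(\alpha I-H(x_k))d_{k,l+1/2}-F(x_k).\end{aligned}$$
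Then put $d_k=d_{k,l_k}$ and $x_{k+1}=x_k+d_k$.

Let $T=(\alpha I+S)^{-1}(\alpha I-H)(\alpha I+H)^{-1}(\alpha I-S)$, with all matrices evaluated at $x_k$. Eliminating the half steps gives
$$d_k=-2\alpha\sum_{j=0}^{l_k-1}T^j(\alpha I+S)^{-1}(\alpha I+H)^{-1}F(x_k).\tag{5}$$
For $0<\eta<1$, we call a Newton-HSS sequence *$\eta$-accurate* if
$$\|F(x_k)+F'(x_k)d_k\|\le\eta\|F(x_k)\|\quad\text{for all }k.\tag{6}$$
If $H(x_k)$ is positive definite, then $T$ has spectral radius less than one for every $\alpha>0$ [3]. Hence (6) can be met by taking enough inner steps.

## 3. Optimal semi-local criteria under the center Lipschitz condition.

Fix $L$, $r$ and positive constants $\beta,\gamma$ with $\beta\gamma\ge1$.

**Assumption 3.1.** The ball $\bar B(x_0,r)$ lies in $\mathbb D$, and:

(A1) $\|F'(x_0)\|\le\beta$, $\|F'(x_0)^{-1}\|\le\gamma$ and $\|F(x_0)\|\le\delta$;

(A2) $F'$ satisfies (2);

(A3) $F'$ is positive definite on $\mathbb D$.

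**Remark 1.** In [12], $H$ and $S$ satisfy (2) with weights $L_h$ and $L_s$, which implies (A2) with $L=L_h+L_s$. Our extremal examples have $S=0$, so they satisfy that hypothesis with $L_h=L$ and any $L_s$.

For $0\le s\le t\le r$, define the cost of a link by
$$c(s,t)=c(t,s)=\begin{cases}\min\{\omega(t)-\omega(s),\ \omega(2t-s)-\omega(t)\},&2t-s\le r,\\ \omega(t)-\omega(s),&2t-s>r.\end{cases}\tag{7}$$
Following the usual construction of a path metric, put
$$\hat\omega(t)=\inf\sum_{i=1}^Nc(t_{i-1},t_i),\qquad\bar\omega(t)=\max_{0\le u\le t}\hat\omega(u).$$
The infimum runs over all finite chains $0=t_0,t_1,\dots,t_N=t$ in $[0,r]$, monotone or not.

**Lemma 3.1.**

(i) *The function $\hat\omega$ is continuous, $0\le\hat\omega\le\omega$, and $\omega-\hat\omega$ is nondecreasing.*

(ii) *Every $G$ satisfying (2) obeys $\|G(x)-G(x_0)\|\le\hat\omega(\|x-x_0\|)$.*

(iii) *The function $x\mapsto\hat\omega(\|x-x_0\|)$ satisfies (2).*

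(iv) *We have $\hat\omega=\omega$ on $[0,r]$ if and only if $L$ agrees almost everywhere with a nondecreasing function on $(0,r)$.*

*Proof.* Appending a link to a chain shows that $|\hat\omega(t)-\hat\omega(s)|\le c(s,t)\le|\omega(t)-\omega(s)|$. This gives (i).

Let $z(u)=x_0+ue$ with $\|e\|=1$. Apply (2) with $y=z(s)$ and, when permitted, with $y=z(t)$. We obtain
$$\|G(z(t))-G(z(s))\|\le c(s,t).\tag{8}$$
Summing along chains proves (ii).

For (iii), let $t=\|x-x_0\|$, $\tau=\|y-x_0\|$ and $s=\|x-y\|\ge|t-\tau|$, with $\tau+s\le r$. Use the first entry of the minimum in (7) if $t\ge\tau$, and the second if $t<\tau$. In both cases $c(t,\tau)\le\omega(\tau+s)-\omega(\tau)$.

If $\omega$ is convex, then $c(s,t)=|\omega(t)-\omega(s)|$, so $\hat\omega=\omega$. Conversely, $\hat\omega=\omega$ implies $\omega(t)-\omega(s)\le\omega(2t-s)-\omega(t)$ whenever $s\le t$ and $2t-s\le r$. Thus the continuous function $\omega$ is midpoint convex, and hence convex. This proves (iv). $\square$

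For nonincreasing weights, the cheapest ascending chain repeatedly halves the distance to $r$. Put $r_j=(1-2^{-j})r$ for $j\ge0$, and define
$$W(t)=\sum_{i=1}^j\big(\omega(r)-\omega(r_i)\big)+\omega(2t-r_j)-\omega(t),\qquad r_j\le t\le r_{j+1}.\tag{9}$$

**Lemma 3.2.** *Let $L$ be nonincreasing.*

(i) *If $uL(u)$ is nondecreasing, then $\hat\omega$ is nondecreasing and equals $W$ on $[0,r)$.*

(ii) *If $G$ satisfies (2), $t=\|y-x_0\|$ and $\|x-y\|\le\min\{t,r-t\}$, then $\|G(x)-G(y)\|\le\hat\omega(t)$.*

*Proof.* For $s\le t$ with $2t-s\le r$, we now have
$$c(s,t)=\omega(2t-s)-\omega(t)=\int_s^tL(u+t-s)\,du.$$
So $W(t)$ is the cost of the chain $r_0,\dots,r_j,t$. Almost everywhere $W'(t)=2L(2t-r_j)-L(t)$, whence $|W'|\le L$. In particular, $W$ extends continuously to $r$. We claim that
$$W(t)-W(s)\le c(s,t)\qquad(s\le t).\tag{10}$$

If $2t-s>r$, this follows from $W'\le L$. Otherwise let $s<t$ and $t\in[r_j,r_{j+1}]$. If $s\ge r_j$, then (10) says $c(r_j,t)\le c(r_j,s)+c(s,t)$, which is clear from the integral formula.

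If $s<r_j$, then $s\ge2t-r\ge r_{j-1}$, and (10) is equivalent to
$$\int_{r_j}^rL\le\int_s^{2s-r_{j-1}}L+\int_{2t-r_j}^{2t-s}L.$$
Translate the two intervals on the right so that the first starts at $r_j$ and the second ends at $r$. Both move to the right, so their integrals do not increase. They then tile $[r_j,r]$, and (10) follows.

Now take any chain from $0$ to $t$, with cost $C$ and largest vertex $\bar t\ge t$. Put $m_i=\max_{k\le i}t_k$. The cost $c(s,u)$ is nonincreasing in $s\le u$. Hence, whenever $m_i>m_{i-1}$,
$$c(t_{i-1},t_i)\ge c(m_{i-1},m_i)\ge W(m_i)-W(m_{i-1}).$$
Thus the part of the chain up to $\bar t$ costs at least $W(\bar t)$, and the rest costs at most $C-W(\bar t)$.

(i) Here $2tL(2t-r_j)\ge(2t-r_j)L(2t-r_j)\ge tL(t)$, so $W'\ge0$. Therefore $C\ge W(\bar t)\ge W(t)$, which gives $\hat\omega=W$.

(ii) If $t\ge r/2$, then
$$\|G(x)-G(y)\|\le\omega(r)-\omega(r/2)\le W(\bar t)\le C.$$
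If $0<t<r/2$, let $z$ be the ray through $y$, and put $\tau=\min\{\bar t,r/2\}\ge t$. Then $\|x-z(\tau)\|\le\|x-y\|+\tau-t\le\tau$, so (2) gives
$$\|G(x)-G(z(\tau))\|\le\omega(2\tau)-\omega(\tau)=W(\tau).$$
Applying (8) along the remaining dyadic links gives $\|G(z(\tau))-G(z(\bar t))\|\le W(\bar t)-W(\tau)$, by continuity if $\bar t=r$. Applying it along the rest of the given chain gives $\|G(z(\bar t))-G(y)\|\le C-W(\bar t)$. The three bounds add up to $C$, and we take the infimum over chains. $\square$

The next lemma replaces the majorizing sequence. It follows the invariant-region approach of [7], but tracks the actual distance of each iterate from $x_0$.

**Lemma 3.3.** *Let Assumption 3.1 hold, let $0<\rho\le r$, and let $\Omega\ge0$ be integrable on $[0,\rho]$. Suppose that*
$$\psi:=\frac{1-\eta}{(1+\eta)\gamma}-\Omega\ge\psi_0>0,\qquad\delta\le\int_0^\rho\psi.$$
*For a point $x$, write $t=\|x-x_0\|$, $f=\|F(x)\|$, $a=\|F'(x)-F'(x_0)\|$ and $\ell=(1+\eta)f/(\gamma^{-1}-a)$. Let $\mathcal K=\{x:t\le\rho,\ f\le\int_t^\rho\psi\}$. Suppose that every $x\in\mathcal K$ satisfies $a<\gamma^{-1}$, $t+\ell\le\rho$ and*
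$$a+\|F'(y)-F'(x)\|\le\Omega(t+\|y-x\|)\quad\text{for }\|y-x\|\le\ell.\tag{11}$$
*Then every $\eta$-accurate sequence converges to a zero of $F$.*

*Proof.* Let $d$ be a step from $x\in\mathcal K$. By (6), $(\gamma^{-1}-a)\|d\|\le\|F'(x)d\|\le(1+\eta)f$, so $\|d\|\le\ell$. By (11), the first integrand below is nonnegative, and
$$\begin{aligned}f_+:=\|F(x+d)\|&\le\eta f+\int_0^\ell(\Omega(t+s)-a)\,ds\\&=(1+2\eta)f-\frac{2\eta\ell}{(1+\eta)\gamma}-\int_t^{t+\ell}\psi\ \le\ f-\int_t^{t+\ell}\psi.\end{aligned}$$
The last step uses $\ell\ge(1+\eta)\gamma f$. It follows that $x+d\in\mathcal K$, $f_+\le(1-\gamma\psi_0)f$ and $\|d\|\le(f-f_+)/\psi_0$. Since $x_0\in\mathcal K$, the residuals tend to zero and the steps are summable. $\square$

We can now state the limit on every possible criterion.

**Theorem 3.4.**

(i) *Let (A1) and (A2) hold with $\delta\le\Delta(\hat\omega)$. For any $\rho\le r$ with $\delta\le\int_0^\rho(\gamma^{-1}-\hat\omega)$, the map $F$ has a zero $x_*\in\bar B(x_0,\rho)$.*

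(ii) *Suppose also that (A3) holds, $\bar B(x_0,2\rho)\subset\mathbb D$ and $\sup_kl_k<\infty$. Then Algorithm 2.1 converges to $x_*$ for every $\alpha$ above a bound depending on $F$, $x_0$ and $\sup_kl_k$.*

(iii) *Suppose that $\gamma\omega(r)\le1$ or that $\hat\omega$ is nondecreasing. For every $\delta>\Delta(\hat\omega)$, some $F:\mathbb R\to\mathbb R$ satisfies Assumption 3.1 and has no zero.*

*Proof.* (i) Given Lemma 3.1(ii), this is the classical existence argument under a center condition (compare [11]). We have
$$\|F(x)-F(x_0)-F'(x_0)(x-x_0)\|\le\int_0^{\|x-x_0\|}\hat\omega.\tag{12}$$
Thus $x\mapsto x-F'(x_0)^{-1}F(x)$ maps $\bar B(x_0,\rho)$ into itself, and Brouwer's theorem applies.

(ii) The ball $\bar B(x_*,\|x_0-x_*\|)$ lies in $\mathbb D$. On this ball $F'$ is bounded and $H\succeq\lambda I$ for some $\lambda>0$. By (5), uniformly on the ball,
$$d_k=-\frac{2l_k}{\alpha}\big(I+O(\alpha^{-1})\big)F(x_k).$$
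Moreover, $\langle F(x),x-x_*\rangle\ge\lambda\|x-x_*\|^2$ and $\|F(x)\|=O(\|x-x_*\|)$. Hence
$$\|x_{k+1}-x_*\|^2\le\big(1-4\lambda/\alpha+O(\alpha^{-2})\big)\|x_k-x_*\|^2.$$
For large $\alpha$, the iterates stay in the ball and converge.

(iii) Either hypothesis gives $\Delta(\hat\omega)=\int_0^r(\gamma^{-1}-\hat\omega)_+$. For $0<\varepsilon<\gamma^{-1}$, put $g=\max\{\gamma^{-1}-\hat\omega,\varepsilon\}$ on $[0,r]$ and $g(t)=g(r)e^{-(t-r)/\varepsilon}$ for $t>r$. Let
$$x_0=0,\qquad F(x)=-\delta+\int_0^xg(|u|)\,du.$$
Conditions (A1) and (A3) are clear. Condition (A2) follows from Lemma 3.1(iii), because truncation is $1$-Lipschitz. Finally, $F\le-\delta+\Delta(\hat\omega)+\varepsilon(r+\gamma^{-1})<0$ for small $\varepsilon$. $\square$

The theorem of [12] concerns accurate inner solves, and we now turn to these. Call $\delta$ *admissible* if there is an $\eta>0$, depending only on $L,r,\beta,\gamma,\delta$, with the following property: for every system satisfying Assumption 3.1 and every shift, each $\eta$-accurate sequence stays in $\mathbb D$ and converges to a zero. Let $\delta_N$ be the supremum of the admissible $\delta$. Under the hypothesis of Theorem 3.4(iii), $\delta_N\le\Delta(\hat\omega)$.

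**Theorem 3.5.**

(i) *Under Assumption 3.1, every $\eta$-accurate sequence converges to a zero if*
$$\delta<\max_{0\le\rho\le r}\int_0^\rho\Big(\frac{1-\eta}{(1+\eta)\gamma}-\min\{\omega,3\bar\omega\}\Big).\tag{13}$$
*In particular, $\delta_N\ge\Delta(\min\{\omega,3\bar\omega\})\ge\Delta(\omega)$.*

(ii) *Let $\gamma\omega(r)\le1$. Then $\delta_N=\Delta(\omega)$ if and only if $L$ agrees almost everywhere with a nondecreasing function on $(0,r)$.*

*Proof.* We use the notation of Lemma 3.3, with $s=\|y-x\|$.

(i) Take $\Omega=\min\{\omega,3\bar\omega\}$, so that $\psi$ is continuous and nonincreasing. Since (13) is strict, there is a $\rho$ with $\psi(\rho)>0$ and $\delta\le\int_0^\rho\psi$. For $x\in\mathcal K$ we have $a\le\hat\omega(t)\le\Omega(t)<\gamma^{-1}$ and
$$(1+\eta)f\le(1+\eta)\psi(t)(\rho-t)\le(\gamma^{-1}-a)(\rho-t).$$
Thus $t+\ell\le\rho$. The left side of (11) is at most $\omega(t+s)$ by (2). It is also at most $2\hat\omega(t)+\hat\omega(\|y-x_0\|)\le3\bar\omega(t+s)$. So Lemma 3.3 applies.

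(ii) If $L$ is nondecreasing, combine (i), Lemma 3.1(iv) and Theorem 3.4(iii).

Otherwise Lemma 3.1 gives $t_1<r$ and $g>0$ with $\hat\omega\le\omega-g$ on $[t_1,r]$. Put
$$A=\int_{t_1}^r(\omega(u)-\omega(t_1))\,du>0,\qquad b=\frac{A}{g+\gamma^{-1}}<r-t_1.$$
Take $\rho=r$, with $\Omega=\omega$ on $[0,r-b]$ and $\Omega=\omega-g$ on $(r-b,r]$. Then $\Omega\ge0$ and $\sup\Omega<\gamma^{-1}$. For small $\eta$ we therefore have
$$\inf\psi>0,\qquad\int_0^r\psi\ge\Delta(\omega)+gb/2.$$
We check the remaining hypotheses of Lemma 3.3, using $(1+\eta)\psi\le\gamma^{-1}-\Omega$.

If $t\ge t_1$, then $a\le\omega(t)-g\le\Omega$ on $[t,r]$, so $a<\gamma^{-1}$ and $t+\ell\le r$. The left side of (11) is at most $\omega(t+s)-g\le\Omega(t+s)$.

If $t<t_1$, then $a\le\omega(t)<\gamma^{-1}$. Since $A-gb=b/\gamma$,
$$(1+\eta)f\le(\gamma^{-1}-\omega(t))(r-t)-A+gb\le(\gamma^{-1}-\omega(t))(r-b-t).$$
Hence $t+\ell\le r-b$. On this range $\Omega=\omega$, so (11) follows from (2).

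Consequently $\delta_N\ge\Delta(\omega)+gb/2$. $\square$

**Remark 2.** Criterion (4) implies (13). Estimate (24) of [12] moves an interval of integration to the right, which requires $L$ to be nondecreasing. The proof above avoids that step. For nondecreasing $L$, (13) is, apart from strictness, the criterion of [7] in non-affine-invariant form. The factor $3$ comes from the triangle inequality, as is usual under pure center conditions [9].

**Theorem 3.6.** *If $L$ is nonincreasing, then $\delta_N\ge\Delta(2\bar\omega)$. For every $C\in[1,2)$, the ratio $\delta_N/\Delta(C\bar\omega)$ can be made arbitrarily small by the choice of $r$ and a nonincreasing $L$, with $\beta=\gamma=1$.*

*Proof. Convergence.* Let $\delta<\Delta(2\bar\omega)$. Choose $\rho$, and then $\eta$, so that $w=\bar\omega(\rho)<1/(2\gamma)$ and
$$(1+\eta)\delta\le\int_0^\rho(\gamma^{-1}-2\bar\omega),\qquad q=\frac{w+\eta(\beta+w)}{\gamma^{-1}-w}<1.$$
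Theorem 3.4(i) gives a zero $x_*$ with $s=\|x_*-x_0\|\le\rho$. By (12) and (6),
$$s\le\gamma\Big(\delta+\int_0^s\hat\omega\Big),\qquad\|x_1-x_*\|\le\gamma\Big(\eta\|F(x_0)\|+\int_0^s\hat\omega\Big).\tag{14}$$
Adding these gives $s+\|x_1-x_*\|\le\rho$. Since $\|F(x_0)\|\le(\beta+w)s$, we also have $\|x_1-x_*\|\le qs$.

Let $\|x-x_*\|\le\|x_1-x_*\|$, and let $y$ lie on the segment from $x_*$ to $x$. Then
$$\|y-x_0\|+\|x-y\|\le s+\|x-x_*\|\le\rho,\qquad\|y-x_0\|-\|x-y\|\ge s-\|x-x_*\|\ge0.$$
Lemma 3.2(ii) therefore gives $\|F'(x)-F'(y)\|\le w$. For a step $d$ from $x$, with $e=x-x_*$,
$$F'(x)(e+d)=F(x)+F'(x)d+\int_0^1\big(F'(x)-F'(x_*+ue)\big)e\,du.\tag{15}$$
By (6) and $\|F(x)\|\le(\beta+w)\|e\|$, this gives $\|e+d\|\le q\|e\|$. Convergence follows by induction.

*Optimality.* Choose $w\in(\frac12,1)$ with $Cw<1$, and put $m=1-w$. Both $1-m$ and $2m$ lie strictly between $m$ and $1$. So for small $\zeta\in(0,\frac14)$ there is a Lipschitz function $g:\mathbb R\to[m,1]$ such that:

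- $g(0)=1$, and $g(x)=1-w/2$ for $|x|\ge3$;
- $g=m$ on $J_1=[1-\zeta,1+\zeta]$ and on $J_2=[2-\zeta,2+\zeta]$;
- $\int_0^1g=1-m$ and $\int_1^2g=2m$.

Let $x_0=0$ and $F(x)=-1+\int_0^xg$. Then (A3) holds, (A1) holds with $\beta=\gamma=\delta=1$, and $F(1)=-m$, $F(2)=m$.

The exact Newton map sends $0$ to $1$, all of $J_1$ to $2$, and all of $J_2$ to $1$. From these points, a step satisfying (6) differs from the exact one by at most $\eta(1+\zeta)$. Hence, for $\eta\le\zeta/2$ and any shift, every $\eta$-accurate sequence alternates between $J_1$ and $J_2$ from $x_1$ on.

It remains to choose the weight. Let $\Lambda\ge1$ be a Lipschitz constant of $g$. For $R\ge4$, put
$$r=2R,\qquad\kappa=\frac{w}{2(R-3)}\le\frac\Lambda2,\qquad L=\Lambda\text{ on }[0,R],\quad L=\kappa\text{ on }(R,2R].$$
To verify (2) for $g$, let $t=|y|$ and $s=|x-y|$.

- If $t+s\le R$, the right side of (2) is $\Lambda s$.
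- If $t+s>R$ and $t\le3$, it is at least $\Lambda(R-3)>w$.
- If $t+s>R$ and $t>3$, then $|g(x)-g(y)|\le w/2$, and this difference vanishes unless $s>t-3$. In that case the right side is $\kappa s+(\Lambda-\kappa)(R-t)_+\ge\kappa(R-3)=w/2$.

Thus (A2) holds, and $\delta_N\le1$. On the other hand, the chain $0,R,t$ shows that $\hat\omega(t)\le2\kappa R$ for $t\le R$. Hence
$$\Delta(C\bar\omega)\ge R\Big(1-\frac{CwR}{R-3}\Big)\longrightarrow\infty\qquad(R\to\infty).\qquad\square$$

**Remark 3.** By Theorem 3.4(ii), Newton-HSS solves this same equation with one inner step and a large shift. Here it is the accurate inner solves that prevent convergence.

## 4. Application.

We first consider the weights $L(u)=Kpu^{p-1}$, $0<p<1$, proposed in [12, Remark 2]. Wang's radius and, for $r\ge r_W$, Wang's constant are
$$r_W=(\gamma K)^{-1/p},\qquad\delta_W=\frac{p\,r_W}{(1+p)\gamma}.$$
Put $c_p=2^p-1$ and $\hat r=c_p^{-1/p}r_W$.

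**Corollary 1.** *For these weights and every $r$, the exact solvability threshold is $\Delta(W)$, with $W$ given by (9).*

(i) *If $r\ge2\hat r$, it equals $(2^p-1)^{-1/p}\delta_W$.*

(ii) *If $r=r_W$, both it and $\delta_N$ equal $(1+O(p))\,\delta_W/p$ as $p\to0$.*

*Proof.* Lemma 3.2(i) and Theorem 3.4 give the first assertion. On $[0,r/2]$ we have $W(t)=c_pKt^p$, which reaches $\gamma^{-1}$ at $\hat r$. This proves (i).

For $r=r_W$, concavity gives $\omega(r)-\omega(r_i)\le2^{1-i}(\omega(r)-\omega(r/2))$. Hence $\gamma W\le2(1-2^{-p})\le2p\ln2$. By Theorems 3.6 and 3.4(iii),
$$(1-4p\ln2)\,r_W/\gamma\le\delta_N\le\Delta(W)\le r_W/\gamma,$$
which proves (ii). $\square$

**Remark 4.** For $r=2\hat r$, the existence bound under (A1) and (A2) is sharp in every dimension. Take $x_0=0$ and
$$F(x)=-\delta e_1+\Big(\gamma^{-1}-\frac{c_pK}{1+p}\|x\|^p\Big)x.$$
Since $2^p\le1+p$, we have $\|F(x)+\delta e_1\|\le c_p^{-1/p}\delta_W$ on $\bar B(0,r)$. So for larger $\delta$ the ball contains no zero.

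Here $F'(x)=\gamma^{-1}I-c_pK\|x\|^pQ(x)$, where $Q(x)=(I+p\,xx^T/\|x\|^2)/(1+p)$. By concavity and homogeneity, it suffices to check (2) for $\tau=\|x\|\le\|y\|=1$. Put $s=\|x-y\|$. As $(1+s)^p-1\ge c_p\min\{s,1\}$, we need
$$\|Q(y)-\tau^pQ(x)\|\le\min\{s,1\}.$$
The bound $1$ follows from $0\preceq Q\preceq I$. For the bound $s$, convexity lets us replace $\tau^p$ by $1$ and by $\tau$. First, $\|Q(y)-Q(x)\|\le\sin\angle(x,y)\le s$. Second, $\|x\|Q(x)$ is a convex combination of $\|x\|I$ and the Hessian of $\|x\|^3/6$. Both are $1$-Lipschitz (for the latter, see [10]).

**Example 4.1.** Let $r\ge2\hat r$ and $p\in\{\frac12,\frac13\}$, corresponding to the powers $\frac32$ and $\frac43$ mentioned in [12]. We show that accurate inner solves come close to the solvability threshold.

Take $\rho=(2/3)^{1/p}\hat r$ and $\delta=\int_0^\rho(\gamma^{-1}-\hat\omega)$. This is $20/27$ of the threshold for $p=\frac12$ and $16/27$ of it for $p=\frac13$. There is a zero with $s=\|x_*-x_0\|\le\rho$, and we may assume $s>0$. Put $\varepsilon=\eta(\beta\gamma+1)$. By (14),
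$$\|x_1-x_*\|\le\theta s,\qquad\theta=\frac2{3(1+p)}+\varepsilon.$$

Let $\|x-x_*\|\le\theta s$ and $\|x-x_0\|=\tau s$, so that $|\tau-1|\le\theta$. For small $\eta$ we have $(\tau+\theta)s<\hat r$. On the segment from $x$ to $x_*$, (2) gives $\|F'(y)-F'(x)\|\le L(\tau s)\|y-x\|$. By (15), a step from $x$ multiplies the error by at most
$$\frac{\frac12\gamma L(\tau s)\theta s+\varepsilon}{1-\gamma\hat\omega(\tau s)}\le\chi(\tau):=\frac23\Big(\tau^p+\frac{p\theta}{2c_p}\tau^{p-1}\Big)+\varepsilon,$$
provided $\chi(\tau)<1$.

The function $\chi$ first decreases and then increases, so its maximum is at $\tau=1\pm\theta$. For $\varepsilon=0$, the endpoint values are below $0.74$ and $0.96$ when $p=\frac12$, and below $0.87$ and $0.93$ when $p=\frac13$. Hence the iteration converges for small $\eta$. Table 1 collects the bounds.

**Table 1.** Thresholds in units of $\delta_W$, for $r\ge2\hat r$

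| $p$ | Criterion (4) | Wang's constant | Lower bound for $\delta_N$ | Exact solvability threshold |
|---|---|---|---|---|
| $1/2$ | $<0.5$ | $1$ | $4.31$ | $5.828\ldots$ |
| $1/3$ | $<0.5$ | $1$ | $33.7$ | $56.94\ldots$ |

**Example 4.2.** Contrary to a claim in [12], condition (2) does not contain the Hölder condition. Consider the discretized convection-diffusion system of that paper with exponent $1+p\in(1,2)$, the power being extended as an odd function:
$$F(x)=Mx+h^2\big(|x_i|^px_i\big)_{i=1}^n,\qquad n\ge2.$$
Its Jacobian is Hölder continuous. Suppose that it satisfies (2) on a ball $\bar B(x_0,r)$ containing the solution $0$.

Some hyperplane $\{x_i=0\}$ is at distance $t_0\le r/\sqrt n<r$ from $x_0$. It contains a point $y$ at every distance $t\in[t_0,r)$ from $x_0$. Taking $x=y+se_i$ in (2) gives
$$(1+p)h^2s^p\le\omega(t+s)-\omega(t)\qquad(0<s\le r-t).$$
Summing over $N$ equal parts of $[t_0,r]$ yields $\omega(r)\ge(1+p)h^2(r-t_0)^pN^{1-p}$ for every $N$. Thus no integrable weight works.

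## 5. Conclusion.

For a non-monotone weight, the center Lipschitz condition in the inscribed sphere improves itself, and $\hat\omega$ measures the improvement exactly. Within Wang's radius, this gives the best dimension-independent solvability criterion and shows that Wang's constant is optimal only for nondecreasing weights. Over all nonincreasing weights, accurate inner solves cost exactly a factor $2$ in $\bar\omega$.

We have not determined $\delta_N$ exactly for individual non-monotone weights. The best universal factor for arbitrary weights lies between $2$ and $3$, and its value remains open. Our extremal examples also leave open the optimal criterion for holomorphic systems.
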